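\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Deadline Scheduling with Commitment:\\ Randomized Algorithms and Exact Deterministic Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online preemptive scheduling on one processor where each job must be accepted or declined at its release. An accepted job that misses its deadline earns nothing and costs $\rho$ times the value of its unfinished part. For values equal to processing times and $\rho=1$, Chen, Tong and He showed that the best deterministic competitive ratio is $3-2\sqrt2\approx0.172$. For the same model we give a randomized algorithm with ratio $2/7\approx0.286$ against an oblivious adversary. This exceeds even the optimal deterministic ratio $1/4$ without commitment; no randomized algorithm exceeds $0.374$. For such values and every $\rho$, we determine the reciprocal of the optimal randomized ratio up to an additive constant. It grows as $\ln\rho+\ln\ln\rho$, against $4\rho$ for deterministic algorithms. We also find the exact deterministic ratio for every $\rho$ when the values per unit of work lie in a known range $[1,k]$.
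\end{abstract}

\section{Introduction}

A classical deadline scheduler may hold a job for a while and then drop it at no cost. Chen, Tong and He \cite{CTH} considered a scheduler that must answer each request at once and must compensate the customer for any promised work that it fails to deliver. Their motivating example is a garage that charges electric vehicles: a driver learns on arrival whether the request is accepted, and is compensated for a shortfall at departure. When the value of a job is its length and the penalty is the unfinished length, they obtained the competitive ratio $3-2\sqrt2$, together with an adversary that matches it.

That adversary watches the decisions of the scheduler, so it limits only deterministic algorithms. It is also tailored to one price per unit of work and one penalty rate. In this paper we ask what randomization can achieve, and how the optimal ratio depends on prices and penalties.

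The main difficulty for a randomized scheduler is that the cost of breaking a promise changes with time. As a job runs, its penalty decreases, but its whole value stays at risk until the moment it completes. Moreover, jobs with different amounts of slack collide with different parts of the schedule. We deal with this by maintaining a bound on the distribution of the cost of interruption at \emph{every} future instant.

\subsection{Related Work}

Without commitment, and with values per unit of work in $[1,k]$, the optimal deterministic ratio is $(1+\sqrt k)^{-2}$. The adversary is due to Baruah \textit{et al.} \cite{Baruah}, and the algorithm for general $k$ to Koren and Shasha \cite{KS}. For jobs without slack whose values equal their lengths, randomization gives the ratio $1/2$ when there is no penalty; see \cite{FPZ}. Borodin, He and Mottu \cite{BHM} give recent results and an overview of penalty-free models.

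Immediate notification with a penalty proportional to the \emph{whole} value of a failed job was studied by Thibault and Laforest \cite{TL} and by Fung \cite{Fung10,Fung14}. For a penalty equal to the unfinished work, we know of no guarantee better than that of \cite{CTH}. Our algorithms use the two scheduling operations of that paper: a job is either appended to the schedule or placed just before its deadline.

Jobs without slack that arrive almost simultaneously form an instance of the single-item \emph{buyback} problem. Its optimal deterministic ratio is $(\sqrt\rho+\sqrt{1+\rho})^{-2}$ \cite{BHK,CFMP}, and its optimal randomized ratio was found by Ashwinkumar and Kleinberg \cite{AK}. Our upper bound for randomized algorithms is theirs, transferred to scheduling. Ekbatani, Feng and Niazadeh \cite{EFN}, following Devanur \textit{et al.} \cite{DHKMY}, analyze buyback by integrating an exponential function of the tail distribution of the value held, and cancel the cheapest holdings first. We borrow both ideas. Buyback has no running jobs, completions or slack, and our work lies in handling these. We also use a threshold on deadlines, a device employed in \cite{SS} for commitments that cannot be broken.

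\subsection{Summary of Results}

All results are for one processor and arbitrary deadlines. Randomized guarantees are for values equal to processing times and an oblivious adversary.

In the model of \cite{CTH}, our algorithm RSC (Randomized Scheduling with Commitment) raises the ratio from $17.16\%$ to $2/7\approx28.57\%$. The upper bound is about $37.34\%$, and we do not close this gap. For a general penalty rate $\rho$, the reciprocals of our lower and upper bounds differ by at most $13$. The optimal randomized ratio is therefore $1/(\ln\rho+\ln\ln\rho+O(1))$ as $\rho\to\infty$ (Theorem~\ref{thm:rand}).

Our deterministic algorithm VSC (Value-threshold Scheduling with Commitment) is optimal among deterministic algorithms for every penalty rate and every known range $[1,k]$ of values per unit of work (Theorem~\ref{thm:det}). The ratio of \cite{CTH} is the case $k=\rho=1$, and that of \cite{Baruah,KS} is the case $\rho=0$. The theorem shows that commitment causes no loss in the deterministic ratio exactly when $\rho\le k/(1+\sqrt k)$. It also exhibits an intermediate regime in which the problem is strictly harder than both buyback and scheduling without commitment.

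\section{Problem Formulation}\label{sec:model}

A job has a release time $r$, a length $p>0$, a deadline $d\ge r+p$ and a value $v$ with density $v/p\in[1,k]$. Its \emph{window} is $[r,d]$ and its \emph{latest start} is $s=d-p$. It is \emph{tight} if $s=r$. An instance $I$ is a finite sequence of jobs in order of release. Preemption is free, and the scheduler knows $k\ge1$ and $\rho\ge0$.

The scheduler learns of a job at its release and must then accept or decline it. A declined job contributes nothing. An accepted job contributes $v$ if it is completed within its window, and $-\rho vw/p$ if $w>0$ units of its work remain at the deadline. The model of \cite{CTH} is $k=\rho=1$. We write $S(I)$ for the online profit and $S^*(I)$ for the optimal offline profit, which is the largest value of a set of jobs that can all be completed.

\begin{definition}
An online algorithm is $\alpha$-competitive if $\mathbb E\,S(I)\ge\alpha S^*(I)$ for every instance $I$. The instance is fixed independently of the random choices of the algorithm (oblivious adversary).
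\end{definition}

Both of our algorithms follow a \emph{plan}. A plan gives each admitted job one \emph{slot}, a possibly empty half-open interval of length at most $p$ inside its window. The job is \emph{whole} if the slot has length $p$. Slots are disjoint, and from the current time $t$ onward they fill an interval $[t,E)$. We call $E$ the \emph{end} of the plan, with $E=t$ if the processor is idle. The \emph{planned profit} is the profit obtained if the plan is never changed again.

A new job is \emph{placed} as follows. If $E\le s$, it is \emph{appended} and receives $[E,E+p)$. If $E>s$, it is \emph{inserted}: all slots are truncated at time $s$, and it receives $[s,d)$.

\section{Randomized Deadline Scheduling with Commitment}\label{sec:rand}

Let $c^*(\rho)$ be the solution $c\ge1$ of
\begin{equation}\label{eq:cstar}
c-\ln c=1+\ln(1+\rho).
\end{equation}
Then $c^*(1)=2.678\ldots$, and $c^*(\rho)=\ln\rho+\ln\ln\rho+O(1)$ as $\rho\to\infty$.

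\begin{theorem}\label{thm:rand}
Let $k=1$.
\begin{enumerate}
\item For $\rho=1$, and hence for all $\rho\le1$, RSC is $2/7$-competitive.
\item For every $\rho\ge0$, some randomized algorithm is $1/(c^*(\rho)+13)$-competitive.
\item For every $\rho\ge0$, no randomized algorithm has a competitive ratio above $1/c^*(\rho)$.
\end{enumerate}
\end{theorem}

Part 3 is proved in Section~\ref{sec:upper}. Until Section~\ref{sec:proofrand} we assume that $\rho=1$ or $\rho\ge6$, and we put $\gamma=1/(1+\rho)\le1/2$.

\subsection{RSC Scheduling Algorithm}

RSC draws one \emph{seed} uniformly from $[0,1)$. It maintains a plan for every possible seed, by deterministic rules, and executes the plan of the seed that it drew. All probabilities below refer to the seed. A deadline threshold $H$, initially $0$, is shared by all seeds.

For a plan with end $E$ and a time $z\in[t,E)$, consider the slot containing $z$. Let $b(z)$ be the distance from the start of this slot to $z$ if its job is whole, and $0$ otherwise. The \emph{exposure} of the plan at $z$ is
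\[
\ell(z)=E-z+\gamma b(z)\quad(t\le z<E),\qquad \ell(z)=0\quad(z\ge E).
\]
We will see that $\ell(z)/\gamma$ bounds the cost of truncating the plan at $z$.

The algorithm uses constants $c,y_0,\xi$ and an increasing $C^1$ function $\Psi$ on $[0,1]$ with $\Psi(0)=0$. They are specified below. Call a seed \emph{blocked} for the new job if its plan has $E>s$.

\medskip
\noindent\textbf{RSC Scheduling Algorithm}, on the release of a job at time $t$
\begin{algorithmic}[1]
\STATE $H\leftarrow\max\{H,t\}$
\IF{$d\le H$}
\STATE all seeds decline
\ELSIF{$\Pr[E>s]\le y_0$ (the job is \emph{easy})}
\STATE among the unblocked seeds, take a set of measure $\xi$ with the largest $\ell(t)$
\STATE these seeds append the job and the others decline; $H\leftarrow H+(c\xi-1)p$
\ELSE
\STATE (the job is \emph{hard}) rank the seeds by nondecreasing $\ell(s)$ and compute $x$ from (\ref{eq:h})
\STATE the seeds of rank below $x$ place the job and the others decline; $H\leftarrow s+p\,h(x)$
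\ENDIF
\end{algorithmic}
\medskip

For a hard job, the rank is uniform on $[0,1)$, and $q(u)$ denotes $\ell(s)/p$ for the seed of rank $u$. Thus $q$ is nondecreasing. We define
\begin{equation}\label{eq:h}
h(u)=\frac{H-s}{p}+c\int_0^u\Bigl(1-\frac{q(w)}{\gamma}\Bigr)dw,
\qquad x=\min\{u\ge0:\ h(u)=1+\gamma\Psi(u)\}.
\end{equation}
In words, the threshold advances by $c$ times a lower bound on the expected gain. Seeds keep admitting the job until the threshold has passed $d$ by the margin $\gamma\Psi(x)p$. This margin protects the job shortly before it completes.

Ties are broken so that seeds with the same history stay together, in their natural order. Each job then splits at most one class of seeds with a common history. After $n$ jobs there are at most $n+1$ classes, so all random variables below take finitely many values.

We use two tunings, described with auxiliary constants $\lambda,\tau$. In both, $M=\Psi(1)$ and $\varepsilon=c-\lambda(1+\tau)$.

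\emph{Tuning A, for $\rho=1$.} Take $c=7/2$, $\lambda=5/2$, $\tau=1/3$, $y_0=0$, $\xi=1$, and
\[
\Psi'=\lambda\bigl(\min\{\Psi,1\}+\tau\bigr).
\]
Then $\Psi(u)=(e^{5u/2}-1)/3$ up to $u=\frac25\ln4$, where $\Psi=1$, and the slope is $10/3$ afterwards. Hence $M=2.48494\ldots$ and $\varepsilon=1/6$.

\emph{Tuning B, for $\rho\ge6$.} Let $\lambda>10$ solve $\lambda-\ln\lambda=10+\ln(1+\rho)$. Take $c=\lambda+2$, $\tau=1/\lambda$, $\xi=3/c$, and
\[
\Psi'=\lambda\min\bigl\{\Psi+\tau,\ \max\{\tfrac12,\Psi-\tfrac72\}\bigr\}.
\]
Here $\varepsilon=1$. Integrating the three pieces shows that $\Psi$ reaches a value $\psi\ge4$ when $\lambda u=\ln(\lambda(\psi-\frac72))+7+2\tau$. For $\psi=2/\gamma$ the right side is less than $\ln\lambda+\ln(1+\rho)+8=\lambda-2$. Therefore
\begin{equation}\label{eq:big}
\Psi(1-2/c)\ge2/\gamma .
\end{equation}
Define $y_0$ by $\Psi(y_0)=2$. Since $\Psi'\le\lambda/2$ while $\Psi\le4$, and $\lambda\xi/2\le3/2$, we have
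\begin{equation}\label{eq:flat}
y_0+\xi\le1,\qquad \Psi'\le\lambda/2\ \text{ on }[0,y_0+\xi].
\end{equation}
In particular, an easy job finds enough unblocked seeds.

Both tunings satisfy
\begin{equation}\label{eq:tuning}
\Psi'\le\lambda(\Psi+\tau),\qquad \lambda(M+\tau)\ge c/\gamma,\qquad (1-\gamma)M\ge1+\gamma\tau .
\end{equation}
The second inequality reads $7.04\ldots\ge7$ for A and follows from (\ref{eq:big}) for B. It implies $(1-\gamma)(M+\tau)\ge\rho(1+\tau)\ge1+\tau$, which gives the third.

\subsection{Analyzing the Structure of RSC}

We begin with the effect of one placement on one plan. A superscript $+$ refers to the state after the step.

\begin{lemma}\label{lem:exp}
Suppose a job of length $p$ and latest start $s$ is placed in a plan, and let $z\ge t$.
\begin{enumerate}
\item[(a)] The planned profit changes by at least $p-\ell(s)/\gamma$.
\item[(b)] In any plan, $z\le z'<E$ implies $\ell(z)\ge\ell(z')+(1-\gamma)(z'-z)$.
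\item[(c)] If the job is appended, then $\ell^+(z)\le\ell(z)+p$.
\item[(d)] If it is inserted and $z\le s$, then $\ell^+(z)\le\ell(z)+p-\ell(s)+\min\{\gamma(s-z),\ell(s)\}$.
\item[(e)] If its slot starts no later than $a$, then $\ell^+(z)\le p-(1-\gamma)(z-a)$ for $a\le z<a+p$, and $\ell^+(z)=0$ for $z\ge a+p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truncation at $s<E$ adds the penalty $\rho(E-s)$ and forfeits a value of at most $E-s+b(s)$. The sum is $\ell(s)/\gamma$, which gives (a). Part (b) follows from $b(z')\le b(z)+z'-z$.

If the new slot starts at $a'$, the new exposure inside it is $p-(1-\gamma)(z-a')$, and after it the exposure is zero. This gives (e). It also gives (c), since appending adds exactly $p$ to the exposure at earlier times.

For (d), the definitions give
\[
\ell^+(z)-\bigl(\ell(z)+p-\ell(s)\bigr)=\gamma\bigl(b^+(z)-b(z)+b(s)\bigr).
\]
If $z$ and $s$ lay in the same slot, then $b^+(z)=0$. Otherwise $b^+(z)=b(z)$ and $b(s)\le s-z$. In both cases the last bracket is at most $\min\{s-z,b(s)\}$. Finally, $\gamma b(s)\le\ell(s)$.
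\end{proof}

For a nonnegative random variable $Y$, define
\[
\Phi(Y)=\int_0^\infty\Psi(\Pr[Y>w])\,dw .
\]
This functional is monotone and positively homogeneous. For a constant $a\ge0$,
\begin{equation}\label{eq:shift}
\Phi(Y+a)=\Phi(Y)+Ma,\qquad \Phi(Y+a\mathbf 1_{Y>0})=\Phi(Y)+a\Psi(\Pr[Y>0]).
\end{equation}
We will show that RSC maintains the invariant
\begin{equation}\label{eq:inv}
E\le H\ \text{ for every seed},\qquad z+\Phi(\ell(z))\le H\ \text{ for all }z\in[t,H].
\end{equation}
It holds initially. The passage of time does not change the exposure at any future instant, and if line 1 raises $H$, then all plans are idle. So only easy and hard jobs need attention.

\begin{lemma}\label{lem:easy}
An easy job preserves (\ref{eq:inv}).
\end{lemma}

\begin{proof}
We have $H^+=H+\frac52p$ in A and $H^+=H+2p$ in B. All plans end by $H+p$, so only times $z<H+p$ need checking.

Let $H<z<H+p$. Only the admitting seeds can have positive exposure at $z$, so Lemma~\ref{lem:exp}(e) gives
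\[
z+\Phi(\ell^+(z))\le z+\Psi(\xi)\bigl(p-(1-\gamma)(z-H)\bigr)\le H+p\max\{\Psi(\xi),1+\gamma\Psi(\xi)\}.
\]
This is at most $H^+$, because $\Psi(\xi)<5/2$ in A and $\Psi(\xi)\le3/2$ in B.

Let $z\le H$. In A, Lemma~\ref{lem:exp}(c) and (\ref{eq:shift}) show that $\Phi(\ell(z))$ grows by at most $Mp$, as required.

In B, let $Y$ be $\ell(z)$ plus $p$ on the admitting seeds, so that $\ell^+(z)\le Y$. The integrals of the tail probabilities of $Y$ and $\ell(z)$ differ by $\xi p$. Suppose that $\Pr[Y>w]\le y_0+\xi$ wherever the two tails differ. Then (\ref{eq:flat}) gives $\Phi(Y)-\Phi(\ell(z))\le\frac32p$, which suffices. The supposition holds if $\Pr[E>z]\le y_0$. It also holds for $z=t$. Indeed, the tails then differ only when $w$ is at least the smallest old exposure of an admitting seed, and by line 5 every seed with $Y>w$ is then blocked or admitting.

In the remaining case $\Psi(\Pr[E^+>z])\ge2$. Lemma~\ref{lem:exp}(b) and (\ref{eq:shift}) give $\Phi(\ell^+(t))\ge\Phi(\ell^+(z))+2(1-\gamma)(z-t)$. As $2(1-\gamma)\ge1$, the inequality at $z$ follows from the one at $t$.
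\end{proof}

For a hard job, we translate and rescale time so that $s=0$ and $p=d=1$. Some seed is blocked, so (\ref{eq:inv}) gives $t\le0<H=h(0)<1$ and $\Phi(\ell(0))\le h(0)$. The next lemma shows that the step is well defined, and that $h$ does not stay far above $1$ for long.

\begin{lemma}\label{lem:stop}
If (\ref{eq:inv}) holds when a hard job arrives, then $x$ exists, $\Psi(x)\le1\le\Psi(1-x)$, $q(u)<\gamma$ for $u<x$, and
\begin{equation}\label{eq:area}
\lambda\int_0^u(h(w)-1)_+\,dw\le\varepsilon u\qquad(0\le u\le x),
\end{equation}
where $a_+=\max\{a,0\}$.
\end{lemma}

\begin{proof}
Suppose first that $x$ exists. For $u<x$ we have $h(u)<1+\gamma\Psi(u)\le h(x)$. Since $q$ is nondecreasing, this forces $q(u)<\gamma$. Hence $h$ increases on $[0,x]$, the left side of (\ref{eq:area}) is convex in $u$, and it suffices to check (\ref{eq:area}) at $u=x$.

\emph{Tuning B.} We have $q(u)\Psi(1-u)\le\Phi(\ell(0))\le h(0)$. By (\ref{eq:big}), $q(u)\le\gamma h(0)/2$ for $u\le2/c$, and so $h(2/c)\ge2$. On the other hand, (\ref{eq:tuning}) gives $\Psi(2/c)\le(e^2-1)/\lambda<1$. Thus $x$ exists and $x\le2/c$, which gives both bounds on $\Psi$. On $[0,x]$ we have $\lambda(h-1)\le\gamma(e^2-1)<1=\varepsilon$.

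\emph{Tuning A.} Put $\bar x=M/7=0.35499\ldots$. Since $\Psi'\le7$, we have $\Psi(y)\ge7(y-1+\bar x)_+$. Hence
\[
7\int_0^{\bar x}q(u)\,du=7\int_0^\infty\bigl(\Pr[\ell(0)>w]-1+\bar x\bigr)_+dw\le\Phi(\ell(0))\le h(0),
\]
and so $h(\bar x)\ge c\bar x=M/2>1.242$. On $[0,\bar x]$ write $\theta(u)=\gamma\Psi(u)=(e^{5u/2}-1)/6$. As $\theta(\bar x)<0.239$, the point $x$ exists and $0<x<\bar x$. Thus $\Psi(x)<1$ and $\Psi(1-x)\ge M-\frac{10}3\bar x>1$.

The function $h$ is concave, with $h(x)=1+\theta(x)$ and $h(\bar x)\ge M/2$. Its slope on $[0,x]$ is therefore at least
\[
\sigma(x)=\frac{M/2-1-\theta(x)}{\bar x-x}.
\]
It follows that $\int_0^x(h-1)_+\le\theta(x)^2/(2\sigma(x))$. So it is enough to show $f(x)\le\sigma(x)$, where $f(x)=15\,\theta(x)^2/(2x)$. Both $f$ and $\sigma$ are increasing, because $\theta$ is increasing and convex, $\theta(0)=0$ and $\theta(\bar x)<M/2-1$. The following evaluations, with $f$ rounded up and $\sigma$ rounded down, cover the whole range.
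\[
\begin{array}{c|ccccc}
[a,b]&[0,0.25]&[0.25,0.31]&[0.31,0.33]&[0.33,0.345]&[0.345,\bar x]\\ \hline
f(b)&0.629&0.921&1.038&1.132&1.199\\
\sigma(a)&0.683&0.931&1.052&1.153&1.430
\end{array}
\]
In each column $f(b)<\sigma(a)$, which completes the proof.
\end{proof}

The following lemma is the core of the analysis. The admitting seeds are chosen by their exposure at the single time $s$, yet the invariant survives at all times.

\begin{lemma}\label{lem:hard}
A hard job preserves (\ref{eq:inv}).
\end{lemma}

\begin{proof}
All new plans end by time $1$, and $H^+=h(x)\ge1$. We must show $z+\Phi(\ell^+(z))\le h(x)$ for $t\le z<1$.

\emph{A comparison argument.} Fix $z\le H$. On the admitting seeds we will choose a bound $\hat\ell\ge\max\{\ell(z),\ell^+(z)\}$. For $0\le u\le x$, let $Y_u$ equal $\hat\ell$ on the seeds of rank below $u$, and $\ell(z)$ on the others. Put
\[
F_u(w)=\Pr[Y_u>w],\qquad A(u)=z+\Phi(Y_u).
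\]
Then $A(0)\le h(0)$, and it suffices to prove $A(x)\le h(x)$. This follows once we show, outside a finite set of $u$, that
\begin{equation}\label{eq:drift}
A'(u)\le\lambda\bigl(\max\{A(u),1\}+\tau\bigr)-c\,q(u)/\gamma .
\end{equation}
Indeed, $D=A-h$ then satisfies $D'\le-\varepsilon+\lambda(h-1)_++\lambda D_+$. Integrating and using (\ref{eq:area}) gives $D(u)\le\lambda\int_0^uD_+$, so $D\le0$ by Gr\"onwall's inequality.

To compute $A'$, let $a$ and $\hat a$ be the values of $\ell(z)$ and $\hat\ell$ at rank $u$. As $u$ increases, $F_u(w)$ grows at unit rate exactly for $w\in[a,\hat a)$. By (\ref{eq:tuning}),
\begin{equation}\label{eq:deriv}
A'(u)=\int_a^{\hat a}\Psi'(F_u(w))\,dw
\le\lambda\Bigl(A(u)-z-\int_0^a\Psi(F_u(w))\,dw+\tau(\hat a-a)\Bigr).
\end{equation}
Let $\bar q=\sup_{u<x}q(u)$. We distinguish four cases.

\emph{Case 1: $z=-\delta\le0$.} Put $\delta_0=\min\{\delta,1\}$. Take $\hat\ell=\ell(z)+1$ on unblocked seeds and $\hat\ell=\ell(z)+1-\ell(0)+\gamma\delta_0$ on blocked seeds. These are valid bounds by Lemma~\ref{lem:exp}(c) and (d), since admitting seeds have $\ell(0)<\gamma$. Note that every blocked seed has $Y_u\ge\ell(z)>\delta$.

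Suppose the seed of rank $u$ is unblocked, so that $q(u)=0$ and $\hat a-a=1$. In A we have $\Psi'\le\lambda(1+\tau)$, which gives (\ref{eq:drift}). In B the job is hard, so $F_u(w)>y_0$ for $w<\delta$. On $[y_0,1]$ we have $\Psi\ge2$ and $\Psi'\le\lambda(\Psi-1)$. Hence, for all $w$,
\[
\Psi'(F_u(w))\le\lambda\bigl(\Psi(F_u(w))-\mathbf 1_{w<\delta}+\tau\bigr),
\qquad \Psi(F_u(w))-\mathbf 1_{w<\delta}\ge0 .
\]
Integration gives $A'\le\lambda(\Phi(Y_u)-\delta+\tau)=\lambda(A+\tau)$, and (\ref{eq:drift}) holds again.

Suppose the seed of rank $u$ is blocked. Write $q=q(u)$ and $m=q+(1-\gamma)\delta_0\le1$. Seeds of smaller rank have $Y_u\ge1$, because $\ell(z)\ge\ell(0)$. All other seeds are blocked and have $\ell(0)\ge q$, so they have $Y_u\ge m$ by Lemma~\ref{lem:exp}(b). Thus $\Psi(F_u(w))=M$ for $w<m$. For $w<\delta$ we have $\Psi(F_u(w))\ge\Psi(1-u)\ge1$, by Lemma~\ref{lem:stop}. We use the first fact on $[0,m)$ and, if $\delta>1$, the second on $[1,\delta)$. Since $a\ge\max\{m,\delta\}$,
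\[
\int_0^a\Psi(F_u(w))\,dw\ge Mm+\delta-\delta_0 .
\]
Substituting this and $\hat a-a=1-q+\gamma\delta_0$ into (\ref{eq:deriv}) yields
\[
A'\le\lambda(A+\tau)-\lambda(M+\tau)q-\lambda\delta_0\bigl((1-\gamma)M-1-\gamma\tau\bigr).
\]
Now (\ref{eq:tuning}) gives (\ref{eq:drift}).

\emph{Case 2: $0<z\le H$ and $z\ge M\bar q$.} By Lemma~\ref{lem:exp}(e), we may take $\hat\ell=\max\{\ell(z),1-(1-\gamma)z\}$. Then (\ref{eq:deriv}) and $(1-\gamma)M\ge1$ give
\[
A'\le\lambda(A+\tau)-\lambda z\bigl(1+(1-\gamma)\tau\bigr)\le\lambda(A+\tau)-\lambda(M+\tau)q(u),
\]
which implies (\ref{eq:drift}).

\emph{Case 3: $0<z\le H$ and $z<M\bar q$.} Let $Y$ be the variable $Y_x$ from Case 1 for time $0$. It equals $1$ on admitting seeds and $\ell(0)\ge\bar q$ on the others, and we have shown that $\Phi(Y)\le h(x)$.

We claim that $\ell^+(z)+z/M\le Y$ on every seed. Recall that $1/M\le1-\gamma$. For admitting seeds the claim follows from Lemma~\ref{lem:exp}(e). For other seeds with $E>z$ it follows from Lemma~\ref{lem:exp}(b). For the remaining seeds, $\ell^+(z)=0$ and $z/M<\bar q$. By (\ref{eq:shift}), the claim gives $z+\Phi(\ell^+(z))\le\Phi(Y)\le h(x)$.

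\emph{Case 4: $H<z<1$.} Only admitting seeds can have positive exposure at $z$, so
\[
z+\Phi(\ell^+(z))\le z+\Psi(x)\bigl(1-(1-\gamma)z\bigr).
\]
As $\Psi(x)\le1$, the right side increases with $z$. At $z=1$ it equals $1+\gamma\Psi(x)=h(x)$.
\end{proof}

\subsection{Bounding the Optimal Offline Value}

By induction, RSC is well defined on every instance. Let $U$ be the union of the intervals $[H,H^+)$ traversed by the threshold in lines 6 and 9. Let $L$ be the total length of the easy jobs. Neither depends on the seed.

\begin{lemma}\label{lem:off}
$S^*(I)\le|U|+L$.
\end{lemma}

\begin{proof}
After each job we have $[t,H)\subseteq U$. This follows by induction, since the interval is empty just after line 1 raises $H$. A job that is not easy has $d\le H$ at the end of its step, so $[r,d)\subseteq U$. Any schedule therefore completes such jobs of total length at most $|U|$. The easy jobs contribute at most $L$.
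\end{proof}

\subsection{Proving Parts 1 and 2 of Theorem \ref{thm:rand}}\label{sec:proofrand}

\begin{proof}
Consider $c$ times the expected planned profit. An easy job raises it by $c\xi p=H^+-H+p$. By Lemma~\ref{lem:exp}(a), a hard job raises it by at least $cp\int_0^x(1-q(u)/\gamma)\,du=H^+-H$. Summing over the jobs and using Lemma~\ref{lem:off}, we get
\[
c\,\mathbb E\,S(I)\ge|U|+L\ge S^*(I).
\]
A guarantee for one penalty rate holds for all smaller rates, since $S^*$ does not depend on $\rho$. Tuning A thus proves part 1.

For $\rho\ge6$ use Tuning B, and write $c^*=c^*(\rho)\ge2$. By (\ref{eq:cstar}),
\[
(c^*+11)-\ln(c^*+11)=12+\ln(1+\rho)-\ln(1+11/c^*)\ge10+\ln(1+\rho).
\]
Hence $\lambda\le c^*+11$ and $c\le c^*+13$. For $3\le\rho<6$, use the tuning for $\rho=6$, which has $c<16.65<c^*(3)+13$. For $\rho<3$, the deterministic algorithm of Theorem~\ref{thm:det} below has ratio at least $(2+\sqrt3)^{-2}>1/14$, and $c^*(\rho)\ge1$. This proves part 2.
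\end{proof}

\section{Optimal Deterministic Scheduling with Commitment}\label{sec:det}

We now allow any $k\ge1$ and $\rho\ge0$. Define
\begin{equation}\label{eq:C}
C(k,\rho)=\min_{0<\mu<1}\frac{\mu+\max\{\rho,\ k(1-\mu)\}}{\mu(1-\mu)} .
\end{equation}

\begin{theorem}\label{thm:det}
VSC is $1/C(k,\rho)$-competitive, and no deterministic algorithm has a larger ratio. Explicitly,
\[
C(k,\rho)=\begin{cases}
(1+\sqrt k)^2&\text{if }\rho\le k/(1+\sqrt k),\\[2pt]
(\sqrt\rho+\sqrt{1+\rho})^2&\text{if }k\le\rho\bigl(1+\sqrt{\rho/(1+\rho)}\bigr),\\[2pt]
k^2/(k-\rho)+k/\rho&\text{otherwise.}
\end{cases}
\]
\end{theorem}

For $k=1$, the optimal ratio is thus $1/4$ up to $\rho=1/2$, then $\rho(1-\rho)$ up to $\rho=(\sqrt5-1)/2$, and the buyback ratio from there on.

To obtain the explicit form, put $\mu_0=1-\rho/k$. The function in (\ref{eq:C}) equals $k/\mu+1/(1-\mu)$ for $\mu\le\mu_0$, and $\rho/\mu+(1+\rho)/(1-\mu)$ for $\mu\ge\mu_0$. These two convex functions are smallest at $\mu_1=\sqrt k/(1+\sqrt k)\ge1/2$ and $\mu_2=\sqrt\rho/(\sqrt\rho+\sqrt{1+\rho})<1/2$, respectively. So the minimizer $\mu$ in (\ref{eq:C}) is the median of $\mu_0,\mu_1,\mu_2$, which gives the three cases. Also $\mu\ge1/3$, because $\mu_0\ge1/2$ when $\rho\le1/2$, and $\mu_2\ge1/3$ otherwise.

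Fix this $\mu$, and write $C=C(k,\rho)$, $\kappa=C\mu$ and $\bar\rho=\max\{\rho,k(1-\mu)\}$. Then
\begin{equation}\label{eq:kappa}
\kappa(1-\mu)=\bar\rho+\mu,\qquad\kappa\ge k+\tfrac12,\qquad C\ge\kappa+1 .
\end{equation}

\subsection{VSC Scheduling Algorithm}

A \emph{phase} starts whenever a job is released while the plan is idle. We measure all times from the start of the current phase. A job may be \emph{offered} several times. Each successful offer places a fresh \emph{copy} of it, with its full length and value. Let $V$ be the total value of all copies placed in the phase, including those since truncated.

\medskip
\noindent\textbf{VSC Scheduling Algorithm}, on the offer of a job
\begin{algorithmic}[1]
\IF{$E\le s$}
\STATE append a copy; $V\leftarrow V+v$
\ELSIF{$ks+v\le\kappa V$}
\STATE refuse the offer
\ELSE
\STATE insert a copy; $V\leftarrow V+v$
\STATE offer again, one at a time, each job whose whole \emph{appended} copy was just truncated
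\ENDIF
\end{algorithmic}
\medskip

A job is first offered at its release, and it is accepted exactly when that offer is not refused. During the slot of a copy, the processor works on the underlying job unless the job is already complete.

\subsection{Analyzing the Structure of VSC}

The slots of a phase fill $[0,E)$, and densities are at least $1$. Hence $E\le V$.

\begin{lemma}\label{lem:well}
Once a job has been refused or inserted, it satisfies $ks+v\le\kappa V$ for the rest of the phase. There are finitely many offers, and every offer made at a time $t>s$ is refused.
\end{lemma}

\begin{proof}
The quantity $V$ never decreases within a phase, so the first claim is clear for a refusal. At an insertion we have $s<E\le V$, so $ks+v\le\kappa(V+v)$. An inserted job is never offered again, and only insertions cause repeated offers. So there are finitely many offers.

An insertion has $v>\kappa V-ks\ge V/2$. Suppose that it causes a job $i$ with $s_i<t$ to be offered again. With $V$ denoting the total before the insertion,
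\[
ks_i+v_i\le(k+1)V\le\tfrac32\kappa V\le\kappa(V+v).
\]
Since $s_i<t\le E$ when the offer is made, it is refused.
\end{proof}

Thus every copy lies in the window of its job. Let $P$ be the planned profit of the phase when the copies are treated as separate jobs and the penalty rate is $\bar\rho$. A job has at most one whole copy at any time, and its other copies contribute nonpositive amounts. It receives at least the processing of any one of its copies. So the true profit of the phase is at least the final value of $P$.

Let $W$ be the total value of the appended copies of the phase that are still whole.

\begin{lemma}\label{lem:detinv}
After every offer, $CP\ge\kappa V+W$.
\end{lemma}

\begin{proof}
Appending raises $P$, $V$ and $W$ by $v$, and $C\ge\kappa+1$. After an insertion, the earlier copies have total value $V$ and occupy $s$ units of time. Their unfinished parts have value at most $V-s$, so $P^+\ge v+W^+-\bar\rho(V-s)$. Using $v>\kappa V-ks$ and (\ref{eq:kappa}),
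\[
P^+-W^+-\mu(V+v)\ge(1-\mu)(\kappa V-ks)-(\bar\rho+\mu)V+\bar\rho s=\bigl(\bar\rho-k(1-\mu)\bigr)s\ge0 .
\]
Multiplying by $C\ge1$ gives the claim.
\end{proof}

\subsection{Proving the Guarantee in Theorem \ref{thm:det}}

\begin{proof}
Consider the jobs of one phase that an optimal offline schedule completes. Those that end the phase with a whole appended copy have total value at most $W$. Each of the others was refused or inserted at its last offer.

Among these others, let $j$ have the latest deadline. All of them are processed within $[0,d_j]$, so those different from $j$ have total length at most $d_j-p_j=s_j$. By Lemma~\ref{lem:well}, their total value, including $j$, is at most $ks_j+v_j\le\kappa V$.

The offline value from the phase is therefore at most $\kappa V+W\le CP$, by Lemma~\ref{lem:detinv}. Summing over the phases gives $S^*(I)\le C\,S(I)$.
\end{proof}

\section{Upper Bounds on the Competitive Ratio}\label{sec:upper}

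\subsection{Deterministic Algorithms}

The adversary of \cite{CTH} challenges a running job just after it starts. The adversary of \cite{Baruah} does so just before it ends, and supplies short jobs of high density in the meantime. Ours chooses between these two moves at each step.

Fix $c$ with $k<c<C(k,\rho)$. We first construct times $t_n$ and lengths $x_n$, starting from $t_0=0$ and $x_0=1$. Put
\[
P_n=x_n-\rho\Bigl(\sum_{i<n}x_i-t_n\Bigr),\qquad
\delta_n=\frac{c\rho\bigl(\sum_{i<n}x_i-t_n\bigr)+kt_n}{x_n}.
\]
Then $\delta_0=0$ and $cP_n-kt_n=(c-\delta_n)x_n$. While $\delta_n<c-k$, we choose $t_{n+1}\in\{t_n,t_n+x_n\}$ and set $x_{n+1}=cP_n-kt_{n+1}$. With $\delta=\delta_n$, the two choices give, respectively,
\begin{align*}
x_{n+1}&=(c-\delta)x_n,&\delta_{n+1}-\delta&=\frac{c\rho-\delta(c-1-\delta)}{c-\delta},\\
x_{n+1}&=(c-k-\delta)x_n,&\delta_{n+1}-\delta&=\frac{k(1+\delta)-\delta(c-1-\delta)}{c-k-\delta}.
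\end{align*}
In both cases $x_{n+1}>0$ and $t_{n+1}+x_{n+1}>t_n+x_n$.

For each $\delta\ge0$, at least one of the two numerators is positive. Otherwise the second would give $0<\delta<c-1$, and we could write $1+\delta=c(1-\nu)$ with $0<\nu<1$. The two inequalities would then read $c\nu(1-\nu)-\nu\ge\max\{\rho,k(1-\nu)\}$, contradicting $c<C(k,\rho)$.

By compactness, the larger numerator is at least some $\eta>0$ on $[0,c-k]$. We always make the corresponding choice, so $\delta_n$ grows by at least $\eta/c$ per step. The construction thus stops at some $N$ with $\delta_N\ge c-k$. Setting $t_{N+1}=t_N+x_N$ and $x_{N+1}=0$, we have $cP_n\le kt_{n+1}+x_{n+1}$ for all $n\le N$.

Fix $\epsilon>0$. Perturb $t_1,\dots,t_{N+1}$ slightly, and recompute $P_n$, so that $t_n<t_{n+1}<t_n+x_n$, the numbers $t_n+x_n$ for $n\le N$ still increase, and
\begin{equation}\label{eq:adv}
cP_n\le kt_{n+1}+x_{n+1}+\epsilon\qquad(0\le n\le N).
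\end{equation}
For $n\le N$, let $T_n$ be the tight job of density $1$ and length $x_n$ released at $t_n$. Divide $[0,t_{N+1}]$ into pieces of length at most $\epsilon$, with every $t_n$ among the division points. Each piece is the window of a tight \emph{filler} job of density $k$.

The adversary releases these jobs in order. At each division point after $0$, before releasing anything, it checks whether the most recent $T_n$ was accepted and has run without interruption. If not, it releases nothing more.

The algorithm can complete no filler except the last one released, since the windows of the others were spent on jobs $T_n$. It also completes at most one $T_n$. Indeed, completing $T_n$ prevents it from running $T_{n+1}$ from its release, and the adversary then stops. If it completes none, its profit is at most $k\epsilon$.

Suppose it completes $T_n$. Then $T_0,\dots,T_{n-1}$ were accepted. Their deadlines precede that of $T_n$, so they received at most $t_n$ units of processing in total. The profit is thus at most $P_n+k\epsilon$. Moreover, all fillers before $t_{n+1}$ were released, and so was $T_{n+1}$ if $n<N$. Hence $S^*(I)\ge kt_{n+1}+x_{n+1}$.

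By (\ref{eq:adv}), in every case $c\,S(I)\le S^*(I)+(1+ck)\epsilon$, and $S^*(I)\ge1$. Letting $\epsilon\to0$ and $c\to C(k,\rho)$ completes the proof of Theorem~\ref{thm:det}.\hfill$\square$

\subsection{Randomized Algorithms}

We prove part 3 of Theorem~\ref{thm:rand} with a discrete form of the distribution in \cite{AK}. Fix $g>1$, an integer $N\ge1$, and $0<\epsilon<1/N$. For $0\le i\le N$, let job $i$ be tight, with release time $i\epsilon$ and length $g^i$. Any two of the windows overlap. The instance consists of jobs $0,\dots,J$, where $\Pr[J\ge i]=g^{-i}$ for $i\le N$ and $J\le N$. Then
\[
\mathbb E\,S^*=\mathbb E\,g^J=1+N(1-1/g).
\]

Fix a deterministic algorithm. Let $a_1<\dots<a_n$ be the lengths that it accepts when $J=N$, and put $a_0=0$. Suppose the instance contains exactly the first $j$ of these jobs. At most one of them is completed, and they receive at most $a_j+N\epsilon$ units of processing. The profit is therefore at most
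\[
a_j-\rho\sum_{i<j}a_i+\rho N\epsilon=\sum_{i=1}^{j}\bigl(a_i-(1+\rho)a_{i-1}\bigr)+\rho N\epsilon .
\]
The job of length $a_i$ is present with probability $1/a_i$.

Write $c^*=c^*(\rho)$. Applying $\ln w\ge1-1/w$ to $w=\beta/(c^*(1+\rho))$ and using (\ref{eq:cstar}), we get $1-(1+\rho)/\beta\le(\ln\beta)/c^*$ for every $\beta>0$. Taking $\beta=a_i/a_{i-1}$ gives
\[
\mathbb E\,S\le1+\sum_{i=2}^n\Bigl(1-(1+\rho)\frac{a_{i-1}}{a_i}\Bigr)+\rho N\epsilon
\le1+\frac{N\ln g}{c^*}+\rho N\epsilon .
\]
By averaging, the same bound holds for a randomized algorithm. Letting $\epsilon\to0$, then $N\to\infty$, and finally $g\to1$ shows that its ratio is at most $1/c^*$.\hfill$\square$

\section{Conclusion}

Against an oblivious adversary, randomization raises the competitive ratio in the model of \cite{CTH} from $3-2\sqrt2$ to at least $2/7$. For values equal to processing times, it also reduces the dependence on the penalty rate from linear to logarithmic, and the reciprocal of the optimal ratio is within an additive constant of that for selling one item with buyback. For deterministic algorithms, we have found the exact ratio for all penalty rates and all density ranges $[1,k]$. The exact randomized ratio for $k=\rho=1$ remains open between $0.285$ and $0.374$. We have not treated randomized algorithms for $k>1$, or several processors.

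\end{document}
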